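# Supervised Contrastive Learning with Unconstrained Features: A Short Landscape Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behnia and Thrampoulidis showed that, in the unconstrained features model and above a temperature threshold, every local minimizer of the supervised contrastive (SC) loss is global, and that the minimizer is unique up to an orthogonal transformation. Their proof builds a dual certificate for a semidefinite relaxation from first- and second-order optimality conditions. We give a shorter proof based on two explicit paths. Moving two embeddings of the same class toward each other lowers the loss, so local minimizers are collapsed. From a collapsed point, a matrix square root moves the Gram matrix along a straight line to the optimum. No multipliers, Hessians or duality are needed. The argument covers arbitrary class sizes, and it weakens the requirement on the feature dimension $d$ and the number of classes $k$ from $d>k$ to $d\ge k$.

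## I. Introduction

The supervised contrastive (SC) loss [1] trains an encoder by comparing pairs of examples. It rewards large inner products between embeddings with the same label and small ones otherwise. Its optimal embeddings are usually described in terms of Neural-collapse (NC), first observed for the cross-entropy loss [2]: each class shrinks to a point and, for balanced data, these points form a simplex equiangular tight frame (ETF).

The standard setting for proving such statements is the unconstrained features model (UFM) [3]–[5], in which the embeddings are themselves the optimization variables. The problem is still non-convex, so a description of its global solutions does not rule out other local minima. For the SC loss, Behnia and Thrampoulidis [6, Theorem 1] proved that there are none, and that all solutions share one Gram matrix. This paper gives an elementary proof of their theorem.

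### A. Related Works

**Neural-collapse.** Benign UFM landscapes for the cross-entropy loss were established in [7] and, with normalized features, in [8], which also raised the question for the SC loss.

**Supervised contrastive loss.** Graf et al. [5] identified the global solutions for balanced data. The landscape analysis in [6] has three parts:

1. A term-by-term estimate of the gradient proves collapse.
2. A spare feature dimension and the second-order conditions turn a local minimizer into a KKT point of an $n\times n$ convex relaxation.
3. A study of the directions of strict convexity of that relaxation addresses uniqueness.

To our knowledge, this is the only earlier proof that the local minimizers are global.

Several later results concern global minimizers. Vock et al. [9] prove collapse and uniqueness on the sphere for $d\ge k$ at every temperature. Nguyen et al. [10] reduce a related family of contrastive risks to a strictly convex program in the Gram matrix of the class means. Jeong et al. [11] also work with this matrix, and use the fact that its diagonal can be raised while preserving positive semidefiniteness. Our Lemma 2 is a version of these class-level arguments.

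**Factorized problems.** The correspondence between local minima in a factor and in its Gram matrix goes back to Burer and Monteiro [12]; see [13] for a general theory. We need only its simplest case, which we prove directly.

### B. Contributions

We prove the theorem of [6] under the same temperature condition and for all $d\ge k$. There are two simplifications.

First, we keep the idea of [6] of swapping two embeddings, along with their bound on a softmax weight, but we replace the gradient estimate by one matrix identity and convexity.

Second, we use collapse to pass to $k\times k$ Gram matrices, whereas the landscape proof in [6] uses it as a rank bound. When $d\ge k$, these matrices are subject to no rank constraint, so any segment between them is traced by a path of embeddings. This replaces the entire KKT argument. It also reduces uniqueness to the equality case of the Cauchy–Schwarz inequality.

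No result of the works above is assumed.

**Notations.** We write $[n]=\{1,\dots,n\}$. The columns of $H$ are $h_i$, the standard basis vectors are $e_i$, and $I_k$ is the identity matrix. The relation $\Gamma\succeq0$ means that $\Gamma$ is symmetric positive semidefinite (PSD), and $\Gamma^{1/2}$ is then its unique PSD square root.

## II. Problem Setup

There are $n$ examples with labels $y_i\in[k]$, where $k\ge2$. Class $c$ has $n_c$ examples, and $n_{\max}=\max_c n_c$. The loss divides by $n_c-1$, so we take $n_c\ge2$. Appendix C shows that the theorem also holds with single-example classes, when their empty sums are read as zero.

### A. Unconstrained Features Model (UFM)

For embeddings $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$, the SC loss is $\mathcal L_{\rm SC}(H)=F(H^\top H)$, where

$$
F(G)=\frac1n\sum_{i\in[n]}\Bigg(\log\sum_{\ell\ne i}e^{G_{i\ell}}-\frac1{n_{y_i}-1}\sum_{\substack{j\ne i\\ y_j=y_i}}G_{ij}\Bigg). \tag{1}
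$$

The function $F$ is convex on $\mathbb R^{n\times n}$ because log-sum-exp is convex. It does not depend on the diagonal of $G$.

As in [6], the temperature $\tau>0$ is absorbed into a norm constraint, and the problem is

$$
\min_{H\in\mathbb R^{d\times n}}\ \mathcal L_{\rm SC}(H)\quad\text{subject to}\quad \|h_i\|^2\le 1/\tau\ \text{ for all } i\in[n]. \tag{2}
$$

Local minimizers are taken relative to the feasible set and need not be strict.

**Definition 1 (NC property).** The matrix $H$ has the NC property if $h_i=h_j$ whenever $y_i=y_j$. Equivalently, $H=MY$ for some $M\in\mathbb R^{d\times k}$, where $Y=[e_{y_1},\dots,e_{y_n}]\in\mathbb R^{k\times n}$.

### B. Temperature

The standing assumption of [6], under which their theorem is stated, is

$$
\tau>\frac{2}{\log\frac{n-1}{n_{\max}-1}},\qquad\text{that is,}\qquad \frac{e^{2/\tau}}{n-1}<\frac1{n_{\max}-1}. \tag{3}
$$

## III. Results

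We begin with collapse, then state and prove the landscape theorem, and finally read off its consequences for the global solutions.

### A. NC Holds at Local Minimizers

**Lemma 1.** *Under (3), every local minimizer of (2) has the NC property.*

The idea is to move linearly from $H$ to the matrix obtained by swapping two distinct embeddings of one class. The two endpoints have the same loss. If the Gram matrix also moved linearly, convexity would keep the loss at or below this value. In fact, the Gram matrix departs from linear motion in only one way that affects the loss: the two embeddings have a larger inner product. Under (3), this lowers the loss strictly. Appendix A gives the proof.

### B. UFM: Landscape and Uniqueness

**Theorem 1 (UFM landscape with SC loss).** *Assume (3) and $d\ge k$. Then:*

*(i) every local minimizer of (2) is a global minimizer;*

*(ii) any two global minimizers $H_1,H_2$ satisfy $H_1^\top H_1=H_2^\top H_2$.*

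The case $d>k$ is [6, Theorem 1]. We prove both parts at once by identifying the Gram matrix of an arbitrary local minimizer.

### C. Proof

**Class-level convex program.** A collapsed matrix $MY$ is feasible exactly when $M^\top M$ lies in the compact convex set

$$
\mathcal D=\{\Gamma\in\mathbb R^{k\times k}:\ \Gamma\succeq0,\ \ \Gamma_{cc}\le1/\tau\ \text{ for all } c\in[k]\}.
$$

Its loss is $f(M^\top M)$, where substitution in (1) gives

$$
f(\Gamma):=F(Y^\top\Gamma Y)=\sum_{c\in[k]}\frac{n_c}{n}\log\Big(n_c-1+\sum_{c'\ne c}n_{c'}\,e^{\Gamma_{cc'}-\Gamma_{cc}}\Big). \tag{4}
$$

The function $f$ is convex because $F$ is.

**Lemma 2.** *For every $\tau>0$, the function $f$ has a unique minimizer $\Gamma^*$ on $\mathcal D$.*

Raising a diagonal entry lowers $f$, so every minimizer has diagonal entries $1/\tau$. Once the diagonal is fixed, $f$ is strictly convex. Appendix B gives the proof.

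**Proof of Theorem 1.** Let $H$ be a local minimizer. By Lemma 1, $H=MY$ with $\Gamma:=M^\top M\in\mathcal D$. Since $d\ge k$, the matrix $M$ has a polar decomposition

$$
M=U\Gamma^{1/2},\qquad U\in\mathbb R^{d\times k},\quad U^\top U=I_k .
$$

This holds whatever the rank of $M$: take $U=VW^\top$ from a singular value decomposition $M=V\Sigma W^\top$ with $\Sigma$ of size $k\times k$. For $t\in[0,1]$, set

$$
\Gamma_t=(1-t)\Gamma+t\Gamma^*\in\mathcal D,\qquad H_t=U\Gamma_t^{1/2}Y .
$$

The Gram matrix of $U\Gamma_t^{1/2}$ is $\Gamma_t$, so $H_t$ is feasible and has loss $f(\Gamma_t)$. The square root is continuous on the PSD cone, so $H_t\to H$ as $t\to0$. If $\Gamma\ne\Gamma^*$, then convexity and Lemma 2 give, for every $t\in(0,1]$,

$$
\mathcal L_{\rm SC}(H_t)=f(\Gamma_t)\le(1-t)f(\Gamma)+tf(\Gamma^*)<f(\Gamma)=\mathcal L_{\rm SC}(H).
$$

This contradicts local minimality.

Hence all local minimizers have the same Gram matrix $Y^\top\Gamma^*Y$, and therefore the same loss. Global minimizers exist by compactness and are among the local ones. Both (i) and (ii) follow. ∎

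### D. Global Solutions

In [6], the analysis of an $n\times n$ convex relaxation is the route to the theorem. Here the properties of that relaxation follow from the theorem.

**Corollary 1.** *Under (3), $Y^\top\Gamma^*Y$ is the unique minimizer of $F$ over the $n\times n$ matrices $G\succeq0$ with all $G_{ii}\le1/\tau$. This relaxation of (2) is tight for every $d\ge k$.*

*Proof.* These matrices are exactly the Gram matrices of the feasible points of (2) for $d=n$. The proof of Theorem 1 shows that the optimal Gram matrix is $Y^\top\Gamma^*Y$, both for $d=n$ and for every other $d\ge k$. ∎

The ETF geometry of [5] follows as well. If the classes are balanced, $f$ and $\mathcal D$ are invariant under permutations of the classes, and by uniqueness so is $\Gamma^*$. It therefore has diagonal entries $1/\tau$ and a common off-diagonal entry $\theta$. Since (4) increases with $\theta$, this entry takes the least value compatible with $\Gamma^*\succeq0$, namely $-1/(\tau(k-1))$.

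## IV. Discussion

The landscape theorem rests on the convexity of the loss in the Gram matrix, its symmetry within each class, and its monotonicity in same-class inner products. Condition (3) enters only through this monotonicity, in inequality (5) below. In particular, for $d\ge k$ and at any temperature, every local minimizer with the NC property has Gram matrix $Y^\top\Gamma^*Y$. Behnia and Thrampoulidis conjecture that (3) can be relaxed. We do not address that conjecture, but any extension of Lemma 1 to lower temperatures extends Theorem 1 with no other change to the proof.

## Appendix A: Proof of Lemma 1

Let $H$ be feasible, with $y_i=y_j$ and $h_i\ne h_j$. The convex box $\mathcal B=[-1/\tau,1/\tau]^{n\times n}$ contains the Gram matrix of every feasible point. On $\mathcal B$, condition (3) gives

$$
n\,\frac{\partial F}{\partial G_{ij}}=\frac{e^{G_{ij}}}{\sum_{\ell\ne i}e^{G_{i\ell}}}-\frac1{n_{y_i}-1}\le\frac{e^{2/\tau}}{n-1}-\frac1{n_{\max}-1}<0, \tag{5}
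$$

and likewise for $G_{ji}$.

Let $K$ be $H$ with columns $i$ and $j$ swapped. It is feasible and has the same loss as $H$. For $t\in(0,1)$, put

$$
H_t=(1-t)H+tK,\qquad G_t=(1-t)H^\top H+tK^\top K .
$$

Then $H_t$ is feasible. Expanding the product and using $H-K=(h_i-h_j)(e_i-e_j)^\top$ gives

$$
H_t^\top H_t=G_t-t(1-t)\,\|h_i-h_j\|^2\,(e_i-e_j)(e_i-e_j)^\top .
$$

Apart from the diagonal, which $F$ ignores, $H_t^\top H_t$ is thus obtained from $G_t$ by strictly increasing the entries $(i,j)$ and $(j,i)$. Both matrices lie in $\mathcal B$. By (5) and then convexity,

$$
\mathcal L_{\rm SC}(H_t)<F(G_t)\le(1-t)\mathcal L_{\rm SC}(H)+t\mathcal L_{\rm SC}(K)=\mathcal L_{\rm SC}(H).
$$

Since $H_t\to H$ as $t\to0$, the point $H$ is not a local minimizer. ∎

## Appendix B: Proof of Lemma 2

A minimizer exists by compactness. Increasing $\Gamma_{cc}$ preserves positive semidefiniteness and strictly decreases (4), so every minimizer has $\Gamma_{cc}=1/\tau$ for all $c$.

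With this diagonal, the $c$-th term of (4) is a positive multiple of $\log(a+\sum_j b_je^{x_j})$. Here $x$ is the off-diagonal part of row $c$, and $a=n_c-1$ and $b_j=n_je^{-1/\tau}$ are positive. By Cauchy–Schwarz,

$$
\Big(a+\sum_j b_je^{(x_j+x_j')/2}\Big)^2\le\Big(a+\sum_j b_je^{x_j}\Big)\Big(a+\sum_j b_je^{x_j'}\Big).
$$

Equality requires the summands of the two factors on the right to be proportional. They share the summand $a>0$, so this forces $x=x'$. The midpoint of two distinct minimizers would therefore have a strictly smaller value of $f$, which is impossible. ∎

## Appendix C: Single-Example Classes

This appendix is needed only if some $n_c=1$. Let $A=\{c:n_c\ge2\}$, which must be nonempty for (3) to be defined. An example with no positive partner contributes no term of its own, but it still appears in the terms of the others. So (1) is summed over $i$ with $y_i\in A$, and (4) over $c\in A$. The proofs of Lemma 1 and Theorem 1 are unchanged, and only Lemma 2 needs an addition.

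The argument of Appendix B shows that all minimizers of $f$ have the same rows indexed by $A$, with $\Gamma_{aa}=1/\tau$ for $a\in A$. Write a minimizer $\Gamma$ as the Gram matrix of $\mu_1,\dots,\mu_k\in\mathbb R^k$, and let $S=\operatorname{span}\{\mu_a:a\in A\}$. It suffices to show that every $\mu_c$ lies in $S$. In that case those rows determine the whole matrix, through $\Gamma=\Gamma_{[k],A}\,\Gamma_{A,A}^{\dagger}\,\Gamma_{A,[k]}$, where $\dagger$ denotes the pseudoinverse.

Suppose that $\mu_c\notin S$. Let $p$ be its orthogonal projection onto $S$, and let $\eta=\|\mu_c-p\|>0$. Work in $\mathbb R^{k+1}$ and replace $\mu_c$ by $p-\eta e_{k+1}$. This preserves its norm and the rows indexed by $A$, so the Gram matrix is still a minimizer.

Now fix $a\in A$ and replace $\mu_a$ by $\mu_a\cos t+\tau^{-1/2}e_{k+1}\sin t$. The Gram matrix stays in $\mathcal D$. Its entries $(a,c)$ and $(c,a)$ change by $-\eta\tau^{-1/2}t+O(t^2)$, and all other entries change by $O(t^2)$. Since $\partial f/\partial\Gamma_{ac}>0$ and $f$ does not depend on row $c$, the value of $f$ decreases for small $t>0$. This contradicts minimality. ∎
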